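# False selection probabilities for graph-structured covariates and the role of degree scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph-constrained estimator (Grace) of Li and Li passes evidence between linked covariates, after dividing each coefficient by the square root of its degree. We ask which vertices it selects when the response is pure noise. Let $\alpha$ be the level of the marginal test determined by the $L_1$ tuning parameter. For well-conditioned designs, Grace and this test disagree at any given vertex with probability $O(\alpha^{1+c})$. The bound is uniform over the dimension, the smoothing parameter and all graphs with comparable edge weights, with no restriction on degrees. If coefficients are divided instead by the $\gamma$th power of the degree, the property holds exactly when $1/2\le\gamma<1$. For every other exponent, including that of the unnormalized Laplacian, a null vertex can be selected with probability arbitrarily close to one. The sign-adaptive procedure (aGrace) fails for every exponent, and from pure noise it can select a connected subnetwork containing almost all edges. Estimating the signs from independent data repairs it.

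## 1. Introduction

Penalized regression is often guided by a known network on the covariates. Li and Li (2008, 2010) added a normalized Laplacian penalty to the Lasso and called the procedure Grace. Their 2010 paper also introduced aGrace, which adjusts the Laplacian by the signs of a preliminary fit. In their analysis of brain aging, the Lasso selected no linked pair of genes, Grace selected 9 and aGrace selected 28. Interpreting such subnetworks requires knowing what the procedures find in noise. A highly connected gene receives contributions from many neighbors, so it might be selected because of its position alone. Dependence on degree is a documented problem for other methods of finding network modules [Lazareva et al. (2021)].

Existing theory addresses different questions. Li and Li (2010), Hebiri and van de Geer (2011) and Huang et al. (2011) proved error bounds and selection consistency for penalties large enough to dominate all the noise coordinates at once. Zhao and Shojaie (2016) constructed a test from a bias-corrected Laplacian estimator without the $L_1$ term. Closest in aim is Breheny (2019), who computed the null selection probability of the Lasso, exactly for orthogonal designs and asymptotically for a fixed number of uncorrelated noise features. We know of no corresponding result under graph smoothing. The scaling by degree has been chosen on intuitive grounds. Li and Li use the square root, whereas Huang et al. (2011) argue for no scaling, in order to favor highly connected genes.

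In this paper we determine the null selection probability of Grace on arbitrary graphs, and we find all powers of the degree for which it can be controlled. The difficulty is that a large selected region can collect noise from many vertices and deliver it to a single one. We show that such regions are rare, however large the degrees and the smoothing parameter may be.

The optimality conditions of Grace describe a signed version of the divisible sandpile. That model has been studied with independent masses on transitive graphs [Levine et al. (2016)] and, through optimal stopping, on graphs of bounded degree [Bou-Rabee, Peres and Sava-Huss (2026)]. A related link between $L_1$ penalties and diffusion appears in Fountoulakis et al. (2019). We also use stopped random walks. With unbounded degrees, however, the argument must exploit cancellation between positive and negative contributions, and the failure of aGrace shows that this cancellation is essential.

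Section 2 defines the procedures and Section 3 states the results. Section 4 applies them to selected subnetworks, and Section 5 discusses their limits. All proofs are in the supplement that follows.

## 2. Graph-constrained regression with a general degree scaling

Let $G=(V,E)$ be a graph on $p$ vertices without loops, with edge weights $w(u,v)>0$ and degrees $d_u=\sum_{v\sim u}w(u,v)$. We observe $y=X\beta+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_n)$ and the fixed design has columns $x_u$ with $\|x_u\|^2=n$. Put $C=X^TX/n$.

### 2.1. The Grace family

For real $\gamma$, define the symmetric matrix $L$ by
$$
\beta^TL\beta=\sum_{u\sim v}w(u,v)\Big(\frac{\beta_u}{d_u^{\gamma}}-\frac{\beta_v}{d_v^{\gamma}}\Big)^2 .
$$
Grace minimizes
$$
\|y-X\beta\|^2+\lambda_1\|\beta\|_1+\lambda_2\beta^TL\beta. \tag{2.1}
$$
Li and Li take $\gamma=1/2$, and $\gamma=0$ gives the unnormalized Laplacian. Let $\hat{\mathcal S}$ be the set of vertices that are nonzero in some minimizer. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and set
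$$
\lambda=\frac{\lambda_1}{2\sigma\sqrt n},\qquad t=\frac{\lambda_2}{n},\qquad \theta=\frac t{1+t},\qquad z_v=\frac{x_v^Ty}{\sigma\sqrt n},\qquad \alpha=2\bar\Phi(\lambda).
$$
When $\beta=0$, the marginal test $|z_v|>\lambda$ has level $\alpha$.

### 2.2. The sign-adaptive version

Given a diagonal matrix $\Sigma$ of signs $\pm1$, aGrace replaces $L$ in (2.1) by $\Sigma L\Sigma$. For $p<n$, Li and Li take the signs of the least squares estimate computed from the same data.

## 3. False selection probabilities on arbitrary graphs

We use the following conditions.

**(A1)** The eigenvalues of $C$ lie in $[b,B]$, where $b>0$.

**(A1′)** The principal submatrix of $C$ on the connected component containing $v$ has largest eigenvalue at most $B$.

**(A2)** The ratio of any two edge weights is at most $\omega$.

Condition (A1) is that of Li and Li (2010). The weaker condition (A1′) allows $p\gg n$. Every unweighted graph satisfies (A2) with $\omega=1$.

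### 3.1. Calibration of Grace

**Theorem 3.1.** *Suppose that $\beta=0$, $1/2\le\gamma<1$ and (A2) holds. The following bounds hold for all $n$, $p$, $G$, $v\in V$, $\lambda_1>0$ and $\lambda_2\ge0$.*

*(a) Under (A1′), for each $\delta\in(0,1)$ there is $K=K(\delta,B,\omega,\gamma)$ such that*
$$\Pr(v\in\hat{\mathcal S})\le K\alpha^{1-\delta}.$$

*(b) Under (A1), there are $K,c>0$, depending only on $b,B,\omega,\gamma$, such that*
$$
\Pr\big(\mathbf 1\{v\in\hat{\mathcal S}\}\ne\mathbf 1\{|z_v|>\lambda\}\big)\le K\alpha^{1+c}.
$$
*In particular, $\Pr(v\in\hat{\mathcal S})=\alpha\{1+O(\alpha^c)\}$.*

Thus a hub, a leaf and an isolated vertex have the same false selection probability to first order as $\alpha\to0$. The threshold $\lambda$ need not grow with $p$, so the theorem covers fits that contain many noise variables. For orthogonal designs, the conclusion survives arbitrary signals that are far enough from $v$.

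**Corollary 3.1.** *Let $C=I$ and $\gamma=1/2$, and assume (A2). Suppose that $v$ is at graph distance $D\ge1$ from the support of $\beta$, and that $(1+t)\theta^D\sqrt n\|\beta\|/\sigma\le\alpha$. Then the conclusion of Theorem 3.1(b) holds at $v$.*

### 3.2. Necessity of the conditions

**Theorem 3.2.** *Let $\beta=0$ and fix $\lambda>0$. In each case below, the supremum of $\Pr(v\in\hat{\mathcal S})$ over trees $G$, vertices $v$, designs and $\lambda_2$ equals one:*

*(a) $\gamma<1/2$, with unit weights and $C=I$;*

*(b) $\gamma\ge1$, with unit weights and $C=I$;*

*(c) $1/2\le\gamma<1$, with unrestricted weights and $C=I$;*

*(d) $1/2\le\gamma<1$, with unit weights and unrestricted $C$.*

The admissible exponents are therefore exactly $1/2\le\gamma<1$, and the square root is the weakest scaling that works. Parts (c) and (d) show that the dependence on $\omega$ and $B$ cannot be removed.

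### 3.3. The sign-adaptive procedure

For $Z_0\sim N(0,1)$, define
$$
\kappa=\mathbb E(|Z_0|-\lambda)_+,\qquad \Theta_v=\sum_{u\sim v}\frac{w(u,v)}{\sqrt{d_ud_v}} .
$$
At the center of a star with $m$ leaves, $\Theta_v=\sqrt m$.

**Theorem 3.3.** *Let $\beta=0$, and let $\hat{\mathcal S}^*$ be the set selected by aGrace.*

*(a) If $C=I$, $\gamma=1/2$, $t>0$ and the signs are those of least squares, then on every weighted graph*
$$
\Pr(v\notin\hat{\mathcal S}^*)\le\exp\{-\tfrac12(\kappa\Theta_v-\lambda/\theta)_+^2\}.
$$

*(b) With $C=I$ and least squares signs, for every real $\gamma$ and every $\lambda>0$, the supremum of $\Pr(v\in\hat{\mathcal S}^*)$ over unweighted trees, vertices and $\lambda_2$ equals one.*

*(c) If the signs are independent of $y$, Theorem 3.1 holds for aGrace.*

Signs estimated from the same data make all the noise contributions to a hub point in one direction. No power of the degree compensates for this, but splitting the sample does.

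## 4. Application to selected subnetworks

Call an edge selected if both of its endpoints are selected. Let $\beta=0$ and $\gamma=1/2$.

Under (A1) and (A2), two distinct statistics $|z_u|,|z_v|$ both exceed $\lambda$ with probability at most $4\bar\Phi(2\lambda/\sqrt{4-2b})$. Theorem 3.1(b) therefore shows that Grace selects an expected fraction $O(\alpha^{1+c'})$ of the edges of any graph, for some $c'>0$.

Now take a clique on $k$ vertices, attach $\lceil k^{2/3}\rceil$ leaves to each, and let $C=I$. Every clique vertex has $\Theta_v\ge k^{1/6}/\sqrt2$. Fix any $\lambda,t>0$ and let $k\to\infty$. By Theorem 3.3(a) and a union bound, aGrace with least squares signs selects the whole clique with probability tending to one. The clique contains a fraction $1-o(1)$ of all edges.

Consequently, finding more linked genes with aGrace than with Grace is not in itself evidence of more signal. This does not show that the particular subnetworks reported by Li and Li are spurious.

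## 5. Discussion

We have shown that the square-root scaling gives Grace a null selection probability that is, to first order, independent of the network. This property is lost when the signs are estimated from the same data.

The constants in Theorem 3.1 are not optimized, so the theorem gives no numerical guarantee at conventional levels. The bias of aGrace also develops slowly at strict thresholds, since $\kappa\approx0.17$ for $\lambda=1$ but $\kappa\approx0.017$ for $\lambda=2$. Our tuning parameters are fixed in advance. We have not treated cross-validation, or null vertices close to a signal.

## Supplement: Proofs

Rescale so that the columns $x_u$ are unit vectors, $\sigma=1$, and (2.1) becomes
$$\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1+\tfrac t2\beta^TL\beta .$$
Under (A2) we may assume $1\le w\le\omega$, because rescaling the weights only changes $t$.

In Sections S.1–S.5, $y$ is standard Gaussian and $1/2\le\gamma<1$. Constants depend only on $B,\omega,\gamma$ and, where these occur, on $b,\delta$. Unnumbered constants $K$ may change from line to line. It suffices to prove Theorem 3.1 for $\lambda$ larger than such a constant.

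### S.1. Preliminaries

We use the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ and its extension [Pisier (1986)]
$$\|f-\mathbb Ef\|_m\le K\sqrt m\,\big\|\,\|\nabla f\|\,\big\|_m,\qquad m\ge2,$$
where $\|\cdot\|_m$ applied to a random variable is its $L^m$ norm. We also use Gaussian isoperimetry: a set of probability $\bar\Phi(x)$ has Gaussian boundary measure at least $\phi(x)$ [Borell (1975)].

**Lemma S.1.** *Let $f(y)$ be continuous and piecewise affine, and let $\ell>0$ and $x,r\ge0$. If $\Pr(f>s)\le\bar\Phi(x)$, then*
$$
\Pr(f>s+r\ell)\le\bar\Phi(x+r)+\mathbb E(\|\nabla f\|/\ell-1)_+ .
$$

*Proof.* Normalize to $s=0$ and $\ell=1$, and put $\pi(a)=\Pr(f>a)$. Let $a_0$ be the supremum of the $a\in[0,r]$ with $\pi(a)\le\bar\Phi(x+a)$. By monotonicity, $\pi(a_0)\le\bar\Phi(x+a_0)$. On $(a_0,r]$ we have $\bar\Phi(x+a)<\pi(a)\le1/2$. Isoperimetry and the coarea formula give
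$$
\int_{a_0}^r\phi(x+a)\,da\le\mathbb E[\|\nabla f\|;\,a_0<f\le r]\le\pi(a_0)-\pi(r)+\mathbb E(\|\nabla f\|-1)_+ .
$$
Rearranging proves the claim. ∎

If $f$ is odd, the lemma applies with $s=x=0$.

**Pinned problems.** For $Z\subseteq V$, minimize the objective subject to $\beta_Z=0$, and define
$$
\zeta=X^T(y-X\hat\beta),\qquad g=\zeta-tL\hat\beta,\qquad A=\{u\notin Z:|g_u|=\lambda\}.
$$
We add a superscript $Z$ when needed. The Karush–Kuhn–Tucker (KKT) conditions say that $|g_u|\le\lambda$ and $g_u\hat\beta_u=\lambda|\hat\beta_u|$ for $u\notin Z$. In particular, $\hat\beta$ is supported in $A$.

The problem is a Lasso with design $\binom{X}{\sqrt tL^{1/2}}$ and response $\binom y0$. Its residual is the projection of the response onto $\lambda$ times a symmetric polyhedron [Tibshirani and Taylor (2012)]. Hence $\zeta$ and $g$ are unique, odd and piecewise affine in $y$, and continuous in $(y,\lambda)$.

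Outside a null set, $A$ is locally constant. The Jacobian $J$ of $y-X\hat\beta$ is then a principal block of an orthogonal projection. Thus
$$
0\preceq J\preceq I,\qquad \nabla\zeta_u=Jx_u,\qquad \operatorname{range}(I-J)\subseteq\operatorname{span}\{x_u:u\in A\}. \tag{S.1}
$$

For $u\notin Z$, the KKT conditions also give two implications. If $u\in A^Z$, then $|g_u^{Z\cup\{u\}}|\ge\lambda$. If $|g_u^{Z\cup\{u\}}|>\lambda$, then every minimizer of the problem pinned at $Z$ is nonzero at $u$.

**Harmonic extension.** An isolated vertex has $g_u=\zeta_u$. Through Section S.4, we therefore work in a component $\Omega$ with at least two vertices on which (A1′) holds.

Let $(\xi_j)$ be the random walk on $\Omega$ with transition matrix $P(u,u')=w(u,u')/d_u$, independent of $y$. Its law and expectation from $u$ are $\mathsf P_u$ and $\mathsf E_u$. With $\tau=\min\{j\ge0:\xi_j\notin A\}$, set
$$
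Hf(u)=\mathsf E_u[f(\xi_\tau);\tau<\infty],\qquad \langle f\rangle=\sum_{u\in\Omega}d_uf(u).
$$

**Lemma S.2.** *For $a\in\mathbb R^\Omega$, almost everywhere,*
$$
\|\nabla(a^Tg)\|\le\sqrt B\,\|a\|_\infty^{1-\gamma}\,\langle H(|a|/d)\rangle^{\gamma}. \tag{S.2}
$$
*For $u\in Z\cap\Omega$, the function $R_u=g_u-\zeta_u$ satisfies $\|\nabla R_u\|\le\sqrt B\,T_u^\gamma$, where*
$$
T_u=\langle H(\mathbf 1_u/d_u)\rangle-1=\sum_{k\ge1}\mathsf P_u(\xi_1,\dots,\xi_k\in A).
$$

*Proof.* Put $\bar a=d^\gamma H(a/d^\gamma)$, extended by zero outside $\Omega$. Then $\bar a=a$ off $A$ and $L\bar a=0$ on $A$. Hold $\bar a$ fixed on a neighborhood where $A$ is constant. There $\bar a^TL\hat\beta=0$ and $(\bar a-a)^Tg$ is constant. Hence $\nabla(a^Tg)=JX\bar a$.

By Jensen's inequality,
$$|\bar a_u|\le\|a\|_\infty^{1-\gamma}\{d_uH(|a|/d)(u)\}^\gamma .$$
Since $2\gamma\ge1$, summing the squares gives (S.2).

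For $a=\mathbf 1_u$ we have $\nabla R_u=JX(\bar a-\mathbf 1_u)$, and the same estimate applies with the coordinate $u$ omitted. The two expressions for $T_u$ agree by reversibility. ∎

### S.2. A random walk estimate

Call a path $(\xi_0,\dots,\xi_k)$ *regular* if it traverses no directed edge more than $k^{0.6}$ times. Call a vertex *heavy* if it occurs in the path more than $k^{0.9}$ times. Let $\tau_v=\min\{j\ge1:\xi_j=v\}$. The next estimate is in the spirit of Barnes and Feige (1996).

**Lemma S.3.** *There is $k_0=k_0(\omega)$ such that for $k\ge k_0$:*

*(i) $\mathsf P_v(\tau_v\ge k,\ (\xi_0,\dots,\xi_k)\text{ is not regular})\le\exp(-k^{0.09})\le k^{-3}$;*

*(ii) in a regular path, heavy vertices have degree greater than $(20k)^{1/4}$, and at most $0.6k$ of $\xi_1,\dots,\xi_k$ are heavy.*

*Proof.* Fix $u\ne v$ and put $\vartheta=1-1/k$. Define $q(v)=0$ and, for $u'\ne v$,
$$q(u')=d_u^{-1}\sum_{j\ge0}\vartheta^j\,\mathsf P_{u'}(\xi_j=u,\ j<\tau_v).$$
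Then $q\le q(u)$, and $q-\vartheta Pq=\mathbf 1_u/d_u$ off $v$. Multiplying by $dq$ and summing gives
$$q(u)=\vartheta\,\mathcal E(q)+\langle q^2\rangle/k,$$
where $\mathcal E(q)=\sum_{u'\sim u''}w(u',u'')\{q(u')-q(u'')\}^2$. Telescope $q^2$ along a simple path from $u$ to $v$. Since $w\ge1$, the Cauchy–Schwarz inequality gives
$$q(u)^2\le\{2\mathcal E(q)\langle q^2\rangle\}^{1/2}\le2\sqrt k\,q(u).$$

Thus, from any start, a given edge out of $u$ is traversed at most $e\omega q(u)\le6\omega\sqrt k$ times on average within $k$ steps and before hitting $v$. By Markov's inequality and the strong Markov property, $i\lceil12\omega\sqrt k\rceil$ such traversals have probability at most $2^{-i}$. Apply this after the first traversal of each of the at most $k$ edges used. Edges out of $v$ are used at most once before $\tau_v$. This proves (i).

In a regular path, a heavy vertex has at least $(k^{0.9}-1)/k^{0.6}$ neighbors. There are at most $2k^{0.1}$ heavy vertices, so at most $4k^{0.8}$ steps join two of them. If $h$ of $\xi_1,\dots,\xi_k$ are heavy, considering their predecessors gives $h\le4k^{0.8}+(k+1-h)$. This proves (ii). ∎

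### S.3. Large selected regions are rare

For $v\in\Omega$, consider the polytope of subharmonic functions
$$
\mathcal F_v=\{f:\Omega\to[0,1/d_v]\ :\ f\le Pf\text{ off }v\},
$$
and define
$$
M_v=100\vee\max\{\langle f\rangle:f\in\mathcal F_v,\ \langle f\mathbf 1_{A^c}\rangle\le\langle f\rangle/100\}.
$$
On a fixed graph, $M_v$ is bounded.

If $f\in\mathcal F_v$, then $f\vee Hf\in\mathcal F_v$, because $Hf$ is harmonic on $A$ and equals $f$ elsewhere. The function $f\vee Hf$ has mass at most $\langle f\rangle$ off $A$. Therefore
$$
\langle Hf\rangle\le100\langle f\rangle\vee M_v\qquad(f\in\mathcal F_v). \tag{S.3}
$$
Taking $f=\mathbf 1_v/d_v$ and using linearity gives
$$\langle H(|a|/d)\rangle\le\sum_u|a_u|M_u,\qquad T_u\le M_u .$$

**Proposition S.4.** *There are constants $N_0,\lambda_0$ such that, for every $Z$ and every $\lambda\ge\lambda_0$,*
$$
\max_{v\in\Omega}\|M_v\|_{\lambda^2}\le2N_0. \tag{S.4}
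$$

Before proving this, we record a consequence of (S.4). Put $\psi_u=\min(|g_u|/\lambda,1)$, so that $\psi=1$ on $A$. Oddness, (S.2) and the Poincaré inequality give $\mathbb E\psi_u\le K_1/\lambda$, with $K_1$ depending on $N_0$ and $B$.

Let $a\ge0$ be deterministic, with $\sum a_u\le1$ and $\max a_u\le s$. By (S.2),
$$\|\nabla(a^T\psi)\|\le\sqrt B\,\lambda^{-1}s^{1-\gamma}\Big(\sum a_uM_u\Big)^\gamma .$$
Enlarging $K_1$, Pisier's inequality yields
$$
\Pr(a^T\psi\ge x)\le\Big(\frac{2K_1\sqrt m\,s^{1-\gamma}}{x\lambda}\Big)^m
\qquad(2\le m\le\lambda^2,\ \ x\ge2K_1/\lambda). \tag{S.5}
$$

*Proof of Proposition S.4.* For $N\ge N_0$, let $Q\psi(u)=\psi_u$ if $d_u\le N^{1/4}$, and let $Q\psi(u)=P\psi(u)$ otherwise. Define
$$
F=F_{N,v}=\max\{N^{-1}\langle f\,Q\psi\rangle:f\in\mathcal F_v,\ \langle f\rangle=N\},
$$
with $F=0$ if there is no such $f$. Put
$$\Psi(\lambda)=\sup_{v\in\Omega,\ N\ge N_0}\mathbb E(F_{N,v}-0.7)_+ .$$
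We show that $\Psi\le0.05$ implies (S.4), and that (S.4) implies $\Psi\le0.025$. Continuity in $\lambda$ then completes the argument.

*Step 1: two properties of $F$.* Given an admissible $f$, let $f^+=Pf$ off $v$ and $f^+(v)=1/d_v$. Then
$$f^+\in\mathcal F_v,\qquad f^+\ge f\vee Pf,\qquad \langle f^+\rangle\le N+1 .$$
Write $\langle fQ\psi\rangle=a^T\psi$, where
$$
a_u=d_uf(u)\mathbf 1\{d_u\le N^{1/4}\}+\sum_{u':\,d_{u'}>N^{1/4}}w(u',u)f(u').
$$
Since $f\le1$, we have
$$
\sum a_u=N,\qquad a/d\le f+f^+,\qquad \max a_u\le N^{1/4}+\omega N^{3/4}.
$$
By (S.3), $\langle H(a/d)\rangle\le400(N\vee M_v)$. Almost everywhere, the gradient of $F$ is that of a maximizing vertex of the polytope. Hence (S.2) gives, with $\nu=(1-\gamma)/4$,
$$
\|\nabla F\|\le K_2\lambda^{-1}N^{-\nu}\,(1\vee M_v/N), \tag{S.6}
$$
where $K_2$ does not depend on $N_0$.

Fix $N_0\ge\max(400,20k_0)$ so large that $N^{2\nu}\ge400K_2^2\log N$ for all $N\ge N_0$.

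If $M_v\ge N$, scale down a function attaining $M_v$ so that its mass is $N$. For this $f$,
$$\sum_{u\notin A}a_u\le2\langle f\mathbf 1_{A^c}\rangle+\langle f^+-f\rangle\le0.02N+1 .$$
Therefore
$$
M_v\ge N\quad\Longrightarrow\quad F>0.9. \tag{S.7}
$$

*Step 2: $\Psi\le0.05$ implies (S.4).* Markov's inequality gives $\Pr(F>0.8)\le1/2$. Apply Lemma S.1 with $\ell=K_2\lambda^{-1}N^{-\nu}$, and use (S.6) and (S.7). With $m=\lambda^2\ge3$, we obtain
$$
\Pr(M_v\ge N)\le N^{-2m}+\mathbb E(M_v/N-1)_+\qquad(N\ge N_0).
$$
Multiply by $mN^{m-1}$ and integrate over $N\ge N_0$. Since $\int_0^MmN^{m-1}(M/N-1)\,dN=M^m/(m-1)$, this gives
$$
\mathbb EM_v^m\le N_0^m+1+\frac{\mathbb EM_v^m}{m-1}.
$$
Thus $\mathbb EM_v^m\le4N_0^m$, which implies (S.4).

*Step 3: for large $\lambda$, (S.4) implies $\Psi\le0.025$.* Given an admissible $f$, start the walk at $v$. At each visit to $u$, including time zero, continue with probability $f(u)/f^+(u)$, where $0/0=0$. Stop in any case on returning to $v$. Let $S\le\tau_v$ be the stopping time.

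The expected number of visits to $u$ before time $S$ is $d_uf(u)$. Indeed, $df$ solves the linear balance equations for these expectations, and the solution is unique because the walk is killed on returning to $v$. In particular, $\mathsf E_vS=N$.

Let $Y_j=\xi_j$ if $d_{\xi_j}\le N^{1/4}$, and let $Y_j=\xi_{j+1}$ otherwise. Then $\langle fQ\psi\rangle=\mathsf E_v\sum_{j<S}\psi_{Y_j}$. Consequently,
$$
\begin{aligned}
N(F-0.7)_+&\le\mathsf E_v\max_{0\le k\le\tau_v}\sum_{j<k}(\psi_{Y_j}-0.7)\\
&\le0.015N+\sum_{k>N/20}k\,\mathsf P_v\Big(\tau_v\ge k,\ \sum_{j<k}\psi_{Y_j}>0.7k\Big).
\end{aligned} \tag{S.8}
$$

Fix a regular path of length $k>N/20$. By Lemma S.3(ii), a heavy $Y_j$ must equal $\xi_{j+1}$, so at most $0.6k$ of the $Y_j$ are heavy. Give mass $1/k$ to each remaining $Y_j$. This defines a vector $a$ with $\sum a_u\le1$ and $\max a_u\le2k^{-0.1}$. The event in (S.8) requires $a^T\psi>0.1$. By (S.5) with $m=30/(1-\gamma)$, this has probability at most $k^{-3}$ once $\lambda$ exceeds a constant $\lambda_0$.

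Irregular paths contribute at most another $k^{-3}$. Taking expectations in (S.8) gives
$$\mathbb E(F-0.7)_+\le0.015+4/N\le0.025 .$$

*Step 4: continuity.* Changing $\lambda$ changes every $F_{N,v}$ by at most the largest change in the $\psi_u$. By dominated convergence, $\Psi$ is continuous. It tends to zero as $\lambda\to\infty$, because for fixed $y$ we eventually have $g=X^Ty$. By Steps 2 and 3, $\Psi$ takes no value in $(0.025,0.05]$ on $[\lambda_0,\infty)$. Hence $\Psi\le0.025$ throughout this interval, and Step 2 finishes the proof. ∎

### S.4. Proof of Theorem 3.1(a)

Write $\epsilon=e^{-4\lambda^2}$. From (S.4) with $K_3=2e^4N_0$, and from (S.5) with $m=\lambda^2$, we have
$$
\mathbb E[M_v^2;M_v>K_3]\le K\epsilon,\qquad
\Pr(a^T\psi\ge x)\le(2K_1s^{1-\gamma}/x)^{\lambda^2}. \tag{S.9}
$$

**Lemma S.5.** *There is a constant $k_1$ such that, for large $\lambda$, $u\in Z\cap\Omega$ and every integer $k\ge k_1$,*
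$$
T_u\le kP(u,A)+\exp(-k^{1/20})+U,
$$
*where $U\ge0$ and $\mathbb EU\le\epsilon$.*

*Proof.* Each of the first $k$ terms of $T_u$ is at most $P(u,A)$. The paths counted in $T_u$ do not return to $u$, since $u\notin A$. By Lemma S.3(i), irregular paths of length greater than $k$ therefore contribute at most $\exp(-k^{1/20})$.

Let $U$ be the contribution of the regular paths of length $j>k_1$. Give mass $1/j$ to each of $\xi_1,\dots,\xi_j$ that is not heavy. The resulting vector $a$ has total mass at least $0.4$ and entries at most $j^{-0.1}$. By (S.9),
$$\mathbb EU\le\sum_{j>k_1}\big(5K_1j^{-(1-\gamma)/10}\big)^{\lambda^2},$$
which is at most $\epsilon$ for large $k_1$ and $\lambda$. ∎

The next proposition traces a selection to one of boundedly many large residual correlations.

**Proposition S.6.** *Fix $\delta\in(0,1)$. For large $\lambda$, every $Z$, every $u\notin Z$ and every event $\mathcal D$,*
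$$
\Pr(u\in A^Z,\mathcal D)\le K\max_{Z'\supseteq Z,\ u'\notin Z}\Pr\big(|\zeta^{Z'}_{u'}|\ge(1-\delta)\lambda,\ \mathcal D\big)+K\epsilon .
$$

*Proof.* This is immediate for isolated $u$, so let $u\in\Omega$.

*Vertices of high degree.* Let $u'\in\Omega\setminus Z$, and consider the problem pinned at $Z\cup\{u'\}$. Put $\ell=\delta/3$ and $x=(\ell/\sqrt B)^{1/\gamma}$. Choose $k\ge k_1$ with $\exp(-k^{1/20})\le x/2$.

We have $P(u',A)\le P\psi(u')$, an average with weights at most $\omega/d_{u'}$. By (S.9), there is a constant $D_0\ge1$ such that
$$\Pr\{P(u',A)\ge x/(2k)\}\le\epsilon\qquad\text{whenever }d_{u'}>D_0 .$$
For such $u'$, Lemma S.5 gives $\mathbb E(T_{u'}-x)_+\le K\epsilon$. By Lemma S.2, $\|\nabla R_{u'}\|/\ell\le(T_{u'}/x)^\gamma$. Since $R_{u'}$ is odd, Lemma S.1 yields
$$\Pr(|R_{u'}|>\delta\lambda)\le2\bar\Phi(3\lambda)+K\epsilon\le K\epsilon .$$
Outside this event, $u'\in A^Z$ implies $|\zeta_{u'}^{Z\cup\{u'\}}|\ge(1-\delta)\lambda$.

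*Every component of $A^Z$ contains a large residual correlation.* Let $A'$ be the component of $u$ in the subgraph induced by $A^Z$. Put $s_{u'}=\operatorname{sign}g_{u'}$ and $f=\hat\beta/d^\gamma$. The sum $\sum_{u'\in A'}s_{u'}d_{u'}^\gamma(L\hat\beta)_{u'}$ is nonnegative. An internal edge contributes its weight times $(s_{u'}-s_{u''})(f_{u'}-f_{u''})\ge0$, and a boundary edge contributes its weight times $|f_{u'}|$. Hence
$$\sum_{u'\in A'}d_{u'}^\gamma s_{u'}\zeta_{u'}\ge\lambda\sum_{u'\in A'}d_{u'}^\gamma ,$$
so some $u'\in A'$ has $|\zeta_{u'}^Z|\ge\lambda$.

*Union bound.* Take a shortest path in $A'$ from $u$ to a vertex $u'$ with $|\zeta^Z_{u'}|\ge\lambda$ or $d_{u'}>D_0$. Every vertex of the path except the last has at most $D_0$ neighbors. By (S.9), there is a constant $k_2$ such that any given $k_2$ distinct vertices all lie in $A^Z$ with probability at most $\epsilon$.

The path therefore has $k_2$ or more vertices with probability at most $D_0^{k_2}\epsilon$. Otherwise its endpoint belongs to a deterministic set of at most $k_2D_0^{k_2}$ vertices outside $Z$. A union bound over this set proves the proposition. ∎

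By (S.1), each $\zeta^{Z'}_{u'}$ is odd and 1-Lipschitz, so $\Pr(|\zeta^{Z'}_{u'}|\ge s)\le2\bar\Phi(s)$. Taking $\mathcal D$ to be the whole space gives
$$
\Pr(u\in A^Z)\le K\exp\{-(1-\delta)^2\lambda^2/2\}. \tag{S.10}
$$
Since $\hat{\mathcal S}\subseteq A^\varnothing$, $\alpha\asymp\phi(\lambda)/\lambda$ and $\delta$ is arbitrary, part (a) follows. ∎

### S.5. Proof of Theorem 3.1(b)

Pin $Z=\{v\}$, and write $g_v=z_v-\Delta$ and $\Gamma=\|\nabla\Delta\|^2$. The vertex $v$ is selected exactly when $|z_v-\Delta|>\lambda$. The function $\Delta=(z_v-\zeta_v)-R_v$ is odd.

*Step 1: bounds on $\Gamma$.* By (S.1), $\nabla(z_v-\zeta_v)=(I-J)x_v$. Its norm is at most that of the projection of $x_v$ onto the columns in $A$. Therefore
$$
\Gamma\le\frac2b\sum_{u\in A}C_{uv}^2+2BT_v^{2\gamma},\qquad \sum_uC_{uv}^2\le B,\qquad T_v^{2\gamma}\le T_vM_v .
$$
For isolated $v$, take $T_v=0$ and $M_v=100$. By (S.9), there is a constant $\ell$ such that
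$$
\mathbb E(\sqrt\Gamma/\ell-1)_+\le K\epsilon. \tag{S.11}
$$
Using (S.9) and Lemma S.5 with $k=\lceil\lambda^{60}\rceil$, we also obtain, for every event $\mathcal D$,
$$
\mathbb E[\Gamma;\mathcal D]\le K\lambda^{60}\max_{u\ne v}\Pr(u\in A,\mathcal D)+K\epsilon. \tag{S.12}
$$
Together with (S.10), this gives, for every fixed $\delta\in(0,1)$,
$$
\mathbb E\Gamma\le Ke^{-(1-\delta)\lambda^2/2}. \tag{S.13}
$$

For $u\ne v$, (A1) implies $|C_{uv}|\le1-b$. In any pinned problem $\|J-I/2\|\le1/2$, and hence $|x_v^TJx_u|\le1-b/2$. The odd functions $\zeta_u\pm z_v$ are thus $\sqrt{4-b}$-Lipschitz. It follows that
$$
\Pr(|\zeta_u|\ge s,\ |z_v|\ge s)\le4\bar\Phi\big(2s/\sqrt{4-b}\big).
$$
Put $\delta_0=b/100$. Since $b\le1$, we have $(1-\delta_0)^2/(1-b/4)\ge1+b/5$. Proposition S.6 and (S.12) now yield
$$
\mathbb E[\Gamma;\,|z_v|\ge(1-\delta_0)\lambda]\le K\lambda^{60}e^{-(1+b/5)\lambda^2/2}. \tag{S.14}
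$$

*Step 2: $\Delta$ is small when $z_v$ is near the threshold.* Let $\mathcal I=[-(1+\delta_0)\lambda,(1+\delta_0)\lambda]$. Split at $|z_v|=(1-\delta_0)\lambda$, and use (S.13) with $\delta=\delta_0$ together with (S.14). With $c_1=b/400$, this gives
$$
\int_{\mathcal I}\mathbb E[\Gamma\mid z_v=s]\,ds=\mathbb E[\Gamma/\phi(z_v);\,z_v\in\mathcal I]\le Ke^{-c_1\lambda^2}.
$$
The function $\mu(s)=\mathbb E[\Delta\mid z_v=s]$ is odd, so $\mu(0)=0$. For almost every $s$, both $\mu'(s)^2$ and $\operatorname{Var}(\Delta\mid z_v=s)$ are at most $\mathbb E[\Gamma\mid z_v=s]$. By the Cauchy–Schwarz inequality,
$$
\int_{\mathcal I}\mathbb E[\Delta^2\mid z_v=s]\,ds\le K\lambda^2e^{-c_1\lambda^2}.
$$
Set $\eta=e^{-c_1\lambda^2/8}$ and $\delta_1=c_1/4$. Markov's inequality gives
$$
\Pr\big(|\Delta|>\eta,\ |z_v|\ge(1-\delta_1)\lambda,\ z_v\in\mathcal I\big)\le K\lambda^2e^{-(1+c_1)\lambda^2/2}. \tag{S.15}
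$$

*Step 3: $\Delta$ is rarely of order $\lambda$.* Take $\delta=\delta_1/(8\ell)$, where we may assume $\ell\ge1$. By the Poincaré inequality and (S.13), for large $\lambda$,
$$\Pr(\Delta>1)\le\mathbb E\Gamma\le\bar\Phi((1-\delta)\lambda).$$
Lemma S.1, (S.11) and symmetry then give
$$
\Pr(|\Delta|>1+\delta_1\lambda/4)\le2\bar\Phi((1+\delta)\lambda)+K\epsilon. \tag{S.16}
$$

*Step 4: conclusion.* The events in (S.15) and (S.16), together with $\{z_v\notin\mathcal I\}$, have total probability at most $K\alpha^{1+c}$. Outside them, for large $\lambda$, either both $|z_v|$ and $|z_v-\Delta|$ are below $(1-\delta_1/2)\lambda$, or $|\Delta|\le\eta$. The two decisions can then differ only if $\big||z_v|-\lambda\big|\le\eta$. This has probability at most $4\eta\,\phi(\lambda-\eta)\le K\alpha^{1+c}$, after decreasing $c$. ∎

*Proof of Corollary 3.1.* Restrict to the component of $v$, the isolated case being trivial, and put $\tilde W=I-L$. Then $\|\tilde W\|\le1$. On each affine piece of the problem pinned at $v$,
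$$
g_v=z_v+\sum_{j\ge1}\theta^j\,\tilde W_{vA}\tilde W_{AA}^{\,j-1}(z_A-g_A),
$$
and $g_A$ is constant. The terms with $j<D$ do not involve the support of $\beta$. In the original units, adding the signal therefore changes $g_v$ by at most $(1+t)\theta^D\sqrt n\|\beta\|/\sigma\le\alpha$, and it leaves $z_v$ unchanged. Step 4 applies with $\eta+\alpha$ in place of $\eta$. ∎

### S.6. Proof of Theorem 3.2

In each example we pin $v$ and show that $|g_v|>\lambda$ with probability close to one. Write $\operatorname{soft}(x)=\operatorname{sign}(x)(|x|-\lambda)_+$.

(a) Let $v$ be the center of a star with $m$ leaves, and fix any $t>0$. Then
$$g_v=z_v+\theta m^{-\gamma}\sum_{u\sim v}\operatorname{soft}(z_u).$$
By the central limit theorem, $|g_v|\to\infty$ in probability when $\gamma<1/2$.

(b) and (c) Join $v$ by unit edges to $u_1,\dots,u_k$. For (b), attach $m-1$ leaves to each $u_i$. For (c), attach one leaf by an edge of weight $m-1$. In either case $d_{u_i}=m$, and the branch $V_i$ at $u_i$ satisfies $\sum_{u\in V_i}d_u^\gamma\le2m^\gamma$.

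The branches decouple when $v$ is pinned, and
$$g_v=z_v+k^{-\gamma}\sum_i\chi_i,\qquad \chi_i=t\hat\beta_{u_i}/m^\gamma,$$
where the $\chi_i$ are independent and symmetric. Summing the definition of $g$ over a branch gives
$$
\chi_i=\sum_{u\in V_i}d_u^\gamma(z_u-g_u-\hat\beta_u).
$$
The pinned Laplacian is positive definite, so $\hat\beta\to0$ as $t\to\infty$. Also $|g_u|\le\lambda$ on $V_i$, and $\sum_{u\in V_i}d_u^\gamma z_u$ has standard deviation at least $m^\gamma$. Hence, for large $t$,
$$\Pr(|\chi_i|\ge m^\gamma)\ge\bar\Phi(2\lambda+2).$$

Choose $m^\gamma>\lambda k^\gamma$, and condition on $z_v$ and all the $|\chi_i|$. Suppose that $j$ of these magnitudes are at least $m^\gamma$. A sum of $j$ independent random signs with coefficients exceeding $\lambda$ falls in a given interval of length $2\lambda$ with probability at most $2^{-j}\binom{j}{\lfloor j/2\rfloor}$ [Erdős (1945)]. As $k\to\infty$, we have $j\to\infty$ in probability, so $\Pr(|g_v|\le\lambda)\to0$.

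(d) Let $v$ be the center of a star whose leaves form $k$ groups of $m$ identical columns. Let distinct columns be orthogonal, and take $t=m$. If $z_i$ is the statistic of group $i$, each leaf in that group has coefficient $\operatorname{soft}(z_i)/(2m)$. Thus
$$g_v=z_v+\tfrac12m^{1-\gamma}k^{-\gamma}\sum_i\operatorname{soft}(z_i).$$
The sum is nonzero with probability $1-(1-\alpha)^k$. Let $m\to\infty$ and then $k\to\infty$. ∎

### S.7. Proof of Theorem 3.3

The substitution $\beta\mapsto\Sigma\beta$ turns aGrace into Grace with design $X\Sigma$. This preserves the eigenvalue conditions and each $|z_v|$. Conditioning on $\Sigma$ proves (c).

For $C=I$ and least squares signs, the transformed data are the $|z_u|$. The minimizer pinned at $v$ is unique. It is nonnegative, because taking absolute values does not increase the objective. The KKT conditions then give
$$(1+tL_{uu})\hat\beta_u\ge(|z_u|-\lambda)_+\qquad(u\ne v).$$
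For $\gamma=1/2$, it follows that
$$
g_v\ge\theta\sum_{u\sim v}\frac{w(u,v)}{\sqrt{d_ud_v}}\,(|z_u|-\lambda)_+ .
$$
The sum has mean $\kappa\Theta_v$. It is 1-Lipschitz in $z$, since $\sum_uw(u,v)^2/(d_ud_v)\le1$. Gaussian concentration proves (a).

For (b) with $\gamma<1$, a star gives
$$g_v\ge\theta m^{-\gamma}\sum_{u\sim v}(|z_u|-\lambda)_+,$$
which tends to infinity in probability. For $\gamma\ge1$, use the tree of Theorem 3.2(b). Now all the $\chi_i$ are nonnegative, and the same computation shows that each is at least $m^\gamma$ with probability at least $\bar\Phi(2\lambda+2)$. One such branch forces $g_v>\lambda$. Letting $k\to\infty$ completes the proof. ∎
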